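\documentclass[letterpaper, onecolumn, 12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ys}{y_{\mathrm{s}}}
\newcommand{\us}{u_{\mathrm{s}}}
\newcommand{\xis}{\xi_{\mathrm{s}}}
\newcommand{\xio}{\xi_{\mathrm{o}}}
\newcommand{\Co}{\mathcal{C}_{\mathrm{o}}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\V}{\mathrm{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of Terminal Cost Descent in
Configuration-Constrained Tube MPC for Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Badalamenti,
Mulagaleti, Bemporad, Houska and Villanueva on configuration-constrained
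tube Model Predictive Control (MPC) for tracking. The theorem states that
the terminal cost is positive definite, and that it satisfies a Lyapunov
descent condition when the weights obey $Q+\gamma^2P\preceq P$. The proof
rests on the convexity of the square root of the terminal cost and
constructs no control inputs. Recursive feasibility and monotonicity of
the optimal value for constant references follow. A scalar example shows
that the further claim of convergence to the optimal invariant set, made
in a corollary of the original paper, is false under its stated
hypotheses. We prove that claim under an additional reachability
assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}
Tube-based MPC handles model uncertainty by planning a sequence of sets
that contains every possible state trajectory~\cite{Langson,Mayne}. In
Configuration-Constrained Tube MPC (CCTMPC)~\cite{CCTMPC}, these sets are
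polytopes whose facet offsets and vertices depend linearly on a common
parameter. Their shapes and their vertex inputs can then be optimized in
one convex program.

When the set point changes online, feasibility is commonly preserved by
making the target a decision variable~\cite{Limon2008,Limon2010}.
Badalamenti et al.~\cite{Tracking} brought this idea to CCTMPC, with an
invariant polytope as the target and an implicitly defined terminal cost.
Their main result, \cite[Theorem~1]{Tracking}, is a Lyapunov descent
condition for this cost. Its proof, which is already elementary, takes an
optimal vertex input, builds a second input for the next time step,
checks that this input is feasible, and evaluates its cost. The same
steps are used in the later versions for periodic
operation~\cite[Theorem~1]{Periodic} and for difference-of-convex
systems~\cite[Lemma~10]{DC}. The shortest form of the feasibility check
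that we know is~\cite[Eq.~(29)]{DC}, where convexity of the set of
admissible transitions replaces a computation with facet inequalities.

\subsubsection*{Contribution}
We prove~\cite[Theorem~1]{Tracking} in full without constructing,
checking or evaluating a successor input. The square root of the terminal
cost is convex and vanishes at the target. Contracting towards the target
by a factor $\gamma$ therefore leaves at most the fraction $\gamma^2$ of
the terminal cost, while the weight condition bounds the cost of the step
by the remaining fraction $1-\gamma^2$. The choice of this step and the
comparison behind the second bound come from~\cite{Tracking}. That
partial minimization preserves convexity is
classical~\cite[Section~3.2.5]{Boyd}, and we include the one-line reason.
What we add is its application to the square root of the terminal cost.

We also examine the closed-loop statement~\cite[Corollary~1]{Tracking}.
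Its recursive feasibility part holds. Its claims of strict descent and of
convergence to the optimal invariant set do not hold as stated, even for
a controllable scalar system. The cause is a loss of controllability at
active constraints, which is well known in MPC for
tracking~\cite{Limon2008,Krupa}; the periodic variant
in~\cite[Theorem~2]{Periodic} is analyzed under additional contractivity
and interiority assumptions. For a constant reference, we show that the
predicted tube approaches its artificial target under the original
hypotheses. We recover the remaining claims under one reachability
assumption.

Section~\ref{sec:tube} fixes the setting. Section~\ref{sec:tracking}
proves Theorem~\ref{thm:main} and then derives the closed-loop results,
Corollaries~\ref{cor:descent} and~\ref{cor:convergence}.
Section~\ref{sec:example} contains the example, and
Section~\ref{sec:conclusions} concludes.

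\textit{Notation}: We write $(a,b)$ for stacked column vectors,
$\mathrm{blkd}$ for a block-diagonal matrix, $\operatorname{convh}$ for
the convex hull, and $\norm{z}_Q=(z^\top Qz)^{1/2}$. Inequalities between
vectors, including strict ones, hold in every component.

\section{Tube Model Predictive Control}\label{sec:tube}
The setting is that of~\cite{Tracking}.

\subsection{Uncertain linear systems}
The plant is
\[
x^+=Ax+Bu+w,\qquad
(A,B)\in\Delta:=\operatorname{convh}\{(A_i,B_i)\}_{i=1}^p,\qquad
w\in\mathcal W,
\]
with $\mathcal W$ nonempty, compact and convex. The state and the input
must remain in closed convex sets $\mathcal X\subseteq\R^{n_x}$ and
$\mathcal U\subseteq\R^{n_u}$.

\subsection{Configuration-constrained polytopic tubes}
Matrices $F\in\R^{m\times n_x}$, $E$ and $V_1,\dots,V_v$ are given such
that
\[
X(y):=\{x\mid Fx\le y\}=\operatorname{convh}\{V_1y,\dots,V_vy\}
\qquad\text{whenever } Ey\le0 .
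\]
A vector $u\in\R^{vn_u}$ stacks one input $U_ju$ for each vertex $V_jy$.
Let $d$ be the componentwise maximum of $Fw$ over $w\in\mathcal W$. The
admissible transitions form the set
\begin{equation}\label{eq:S}
\mathbb S:=\left\{(y,u,y^+)\ \middle|\
\begin{aligned}
&F(A_iV_jy+B_iU_ju)+d\le y^+,\quad Ey\le0,\\
&V_jy\in\mathcal X,\quad U_ju\in\mathcal U\quad\text{for all } i,j
\end{aligned}\right\}.
\end{equation}
As an intersection of affine preimages of closed convex sets, $\mathbb S$
is closed and convex. Theorem~\ref{thm:main} uses nothing else from this
section.

\begin{proposition}[cf.~{\cite[Corollary~4]{CCTMPC}}]\label{prop:step}
Let $(y,u,y^+)\in\mathbb S$, let $x=\sum_j\lambda_jV_jy$ be a convex
combination, and put $\mu=\sum_j\lambda_jU_ju$. Then $x\in\mathcal X$,
$\mu\in\mathcal U$, and $Ax+B\mu+w\in X(y^+)$ for all $(A,B)\in\Delta$
and $w\in\mathcal W$.
\end{proposition}
\noindent\textit{Proof}:
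The first two claims follow from convexity of $\mathcal X$ and
$\mathcal U$. For the third, write $(A,B)=\sum_i\beta_i(A_i,B_i)$ as a
convex combination, average the first inequality in~\eqref{eq:S} with
weights $\beta_i\lambda_j$, and use $Fw\le d$. \qed

\subsection{Optimal robust control invariant set}
We call $\xi=(y,u)$ an \emph{RCI pair} if $(y,u,y)\in\mathbb S$, since
$X(y)$ is then robust control invariant (RCI). Given a reference $r$ and
a cost $\ell$, the optimal pair $\xio$ solves
\begin{equation}\label{eq:RCI}
\Co(r):=\min_{\xi}\ \ell(\xi,r)\quad\text{s.t.}\quad
\xi\text{ is an RCI pair}.
\end{equation}

\begin{assumption}\label{ass:cost}
For each $r$, the function $\ell(\cdot,r)$ is real-valued and strictly
convex, and~\eqref{eq:RCI} has a minimizer.
\end{assumption}

This combines Assumptions~1 and~2 of~\cite{Tracking} with the existence
of $\xio$, which is implicit there. It is needed only for the closed-loop
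results. Recall that if one sublevel set of a closed proper convex
function is nonempty and bounded, then all are
bounded~\cite[Corollary~8.7.1]{Rockafellar}. Since $\xio$ is unique, the
RCI pairs whose cost is at most a given number thus form a compact set.

\section{Tube MPC for reference tracking}\label{sec:tracking}
Throughout, $Q\succ0$, $P\succ0$ and $\gamma\in[0,1)$.

\subsection{Terminal ingredients}
Fix an RCI pair $(\ys,\us)$, which we suppress in the arguments of $\V$
and $\M$. The cost-to-travel and the terminal cost of~\cite{Tracking} are
\begin{align}
\V(y,y^+)&:=\min_u\ \norm{(y-\ys,u-\us)}_Q^2
&&\text{s.t.}\ \ (y,u,y^+)\in\mathbb S,\label{eq:V}\\
\M(y)&:=\min_u\ \norm{(y-\ys,u-\us)}_P^2
&&\text{s.t.}\ \ (y,u,\gamma y+(1-\gamma)\ys)\in\mathbb S,\label{eq:M}
\end{align}
with value $\infty$ in case of infeasibility. The terminal set is
$\mathbb T(\ys,\us):=\{y\mid\M(y)<\infty\}$. Both programs minimize a
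coercive continuous function over a closed set, so their minima are
attained when finite. The same holds for the left-hand side
of~\eqref{eq:descent} below, read as one program in $y^+$ and the two
inputs.

\begin{theorem}[{\cite[Theorem~1]{Tracking}}]\label{thm:main}
For every RCI pair $(\ys,\us)$, the function $\M$ is positive definite at
$\ys$. If $Q+\gamma^2P\preceq P$, then every
$\bar y\in\mathbb T(\ys,\us)$ satisfies
\begin{equation}\label{eq:descent}
\min_{y^+}\ \{\M(y^+)+\V(\bar y,y^+)\}\le\M(\bar y).
\end{equation}
\end{theorem}
\noindent\textit{Proof}:
The objective of~\eqref{eq:M} is positive except at the feasible point
$(\ys,\us)$, so $\M$ is positive definite at $\ys$. The function
$\sqrt{\M}$ is convex, because its epigraph is the projection along $u$
of the convex set
\[
\big\{(y,u,\tau)\ \big|\ \norm{(y-\ys,u-\us)}_P\le\tau,\ \
(y,u,\gamma y+(1-\gamma)\ys)\in\mathbb S\big\}.
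\]
At $y^+=\gamma\bar y+(1-\gamma)\ys$, convexity of $\sqrt{\M}$ and
$\M(\ys)=0$ give
\begin{equation}\label{eq:Mbound}
\M(y^+)\le\gamma^2\,\M(\bar y).
\end{equation}
The programs defining $\V(\bar y,y^+)$ and $\M(\bar y)$ have the same
feasible set, so $Q\preceq(1-\gamma^2)P$ gives
\begin{equation}\label{eq:Vbound}
\V(\bar y,y^+)\le(1-\gamma^2)\,\M(\bar y).
\end{equation}
Adding~\eqref{eq:Mbound} and~\eqref{eq:Vbound} proves~\eqref{eq:descent}.
\qed

\begin{remark}
The square root is what gives the theorem at full strength. Convexity of
$\M$ itself yields only the factor $\gamma$ in~\eqref{eq:Mbound}, and the
argument would then need $Q+\gamma P\preceq P$. For $\gamma>0$, this
excludes the choice $P=(1-\gamma^2)^{-1}Q$ used in~\cite{Tracking}.
\end{remark}

\begin{remark}
The proof uses only convexity of $\mathbb S$ and attainment of the
minima. It therefore also proves the version for nonlinear systems
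in~\cite[Lemma~10]{DC}.
\end{remark}

\subsection{Closed-loop control law}
For a horizon $N\ge1$, write $\xi_k=(y_k,u_k)$, $\xis=(\ys,\us)$,
$e_k=\xi_k-\xis$, $e=(e_0,\dots,e_N)$ and
$H=\mathrm{blkd}(Q,\dots,Q,P)$. At the state $x$, the controller
of~\cite{Tracking} solves
\begin{equation}\label{eq:MPC}
\begin{aligned}
\mathcal C^*(x,r):=\min_{\xi_0,\dots,\xi_N,\xis}\quad
&\ell(\xis,r)+\norm{e}_H^2\\
\text{s.t.}\quad
&Fx\le y_0,\qquad(\ys,\us,\ys)\in\mathbb S,\\
&(y_k,u_k,y_{k+1})\in\mathbb S,\qquad k=0,\dots,N-1,\\
&(y_N,u_N,\gamma y_N+(1-\gamma)\ys)\in\mathbb S.
\end{aligned}
\end{equation}
A point that satisfies all constraints except possibly $Fx\le y_0$ will
be called a \emph{tube}, with \emph{target} $\xis$ and \emph{first
section} $X(y_0)$. Tubes form a closed convex set, and each RCI pair is
the target of a \emph{constant tube}, for which $e=0$.

Under Assumption~\ref{ass:cost}, the objective is strictly convex and has
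compact sublevel sets on the set of tubes. Hence~\eqref{eq:MPC} has a
unique minimizer whenever it is feasible, which we mark with a star. The
input applied to the plant is $\mu=\sum_j\lambda_jU_ju_0^*$, where
$x=\sum_j\lambda_jV_jy_0^*$ is a convex combination. Weights of least
norm are used in~\cite{Tracking}, but the choice plays no role here.

We will use the standard quadratic growth estimate for convex programs:
every tube that is feasible at $x$ satisfies
\begin{equation}\label{eq:growth}
\mathcal C^*(x,r)+\norm{e-e^*}_H^2\le\ell(\xis,r)+\norm{e}_H^2 .
\end{equation}
To see this, let $J$ be the right-hand side, and combine the given tube
and the optimal one with weights $\alpha\in(0,1)$ and $1-\alpha$.
Optimality gives
$\mathcal C^*\le\alpha J+(1-\alpha)\mathcal C^*
-\alpha(1-\alpha)\norm{e-e^*}_H^2$.
Subtract $\mathcal C^*$, divide by $\alpha$, and let $\alpha\to0$.

Along a closed-loop trajectory $(x_t)_{t\in\mathbb N}$, the argument $t$
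refers to the minimizer at $(x_t,r_t)$.

\begin{corollary}\label{cor:descent}
Let Assumption~\ref{ass:cost} and $Q+\gamma^2P\preceq P$ hold, and
let~\eqref{eq:MPC} be feasible at $x_0$. Then, for every realization of
the uncertainty:

$(i)$ Problem~\eqref{eq:MPC} is feasible at every $x_t$, for any sequence
of references;

$(ii)$ if $r_t=r$ is constant, then
$\mathcal L_t:=\mathcal C^*(x_t,r)-\Co(r)$ satisfies
\[
0\le\mathcal L_{t+1}\le\mathcal L_t-\norm{e_0^*(t)}_Q^2,
\]
and $e^*(t)\to0$ as $t\to\infty$.
\end{corollary}
\noindent\textit{Proof}:
$(i)$ We use the usual shift. Take the optimal tube at time $t$, keep its
target, and put $y^+=\gamma y_N^*+(1-\gamma)\ys^*$. By~\eqref{eq:Mbound},
\[
\M(y^+)\le\gamma^2\M(y_N^*)\le\gamma^2\norm{e_N^*}_P^2
\le\norm{e_N^*}_P^2-\norm{e_N^*}_Q^2 .
\]
Delete $\xi_0^*$, and append $y^+$ together with its minimizer
in~\eqref{eq:M}. The result is a tube whose first section $X(y_1^*)$
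contains $x_{t+1}$, by Proposition~\ref{prop:step}. The constraints do
not involve the reference, so $(i)$ follows by induction.

$(ii)$ Targets are RCI pairs, so $\mathcal L_t\ge0$. By the last display,
the shifted tube costs at most
$\mathcal C^*(x_t,r)-\norm{e_0^*(t)}_Q^2$. Inserting it
into~\eqref{eq:growth} at $x_{t+1}$ gives
\[
\norm{e_0^*(t)}_Q^2+\sum_{k=0}^{N-1}\norm{e_{k+1}^*(t)-e_k^*(t+1)}_Q^2
\le\mathcal L_t-\mathcal L_{t+1}.
\]
This proves the descent inequality. Thus $\mathcal L_t$ converges and the
right-hand side tends to zero. Hence $e_0^*(t)\to0$, and $e_k^*(t)\to0$
follows for all $k\le N$ by induction on $k$. \qed

\medskip
In~\cite[Corollary~1$(ii)$]{Tracking}, convergence of the target to
$\xio$ is inferred from the vanishing of the tracking error.
Section~\ref{sec:example} shows that this step needs a further
hypothesis. It suffices that a cheaper target be available near each
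suboptimal RCI set.

\begin{assumption}\label{ass:reach}
For every RCI pair $\bar\xi=(\bar y,\bar u)$ with
$\Co(r)<\ell(\bar\xi,r)\le\mathcal C^*(x_0,r)$, there is a tube with
$\ell(\xis,r)<\ell(\bar\xi,r)$ whose first section is a neighborhood of
$X(\bar y)$ relative to $\mathcal X$.
\end{assumption}

\begin{corollary}\label{cor:convergence}
In the setting of Corollary~\ref{cor:descent}$(ii)$, let
Assumption~\ref{ass:reach} hold. Then $\xis^*(t)\to\xio$,
$\xi_k^*(t)\to\xio$ for $k=0,\dots,N$, and $\mathcal L_t\to0$. Moreover,
$\mathcal L_{t+1}<\mathcal L_t$ whenever $\mathcal L_t>0$.
\end{corollary}
\noindent\textit{Proof}:
The targets $\xis^*(t)$ lie in the compact set of RCI pairs of cost at
most $\mathcal C^*(x_0,r)$. Consider a subsequence along which they
converge to some $\bar\xi=(\bar y,\bar u)$. Since $e^*(t)\to0$, along
this subsequence $\mathcal C^*(x_t,r)\to\ell(\bar\xi,r)$ and
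$V_jy_0^*(t)\to V_j\bar y$ for all $j$. The distance from
$x_t\in\mathcal X$ to the compact set $X(\bar y)$ therefore tends to
zero. If $\bar\xi\ne\xio$, the tube from Assumption~\ref{ass:reach} is
feasible at $x_t$ for all large $t$ in the subsequence. Passing to the
limit in~\eqref{eq:growth} gives $\ell(\bar\xi,r)\le\ell(\xis,r)$,
contrary to the choice of that tube. Hence $\xis^*(t)\to\xio$, and the
other limits follow from $e^*(t)\to0$.

If $\mathcal L_{t+1}=\mathcal L_t$, then $e_0^*(t)=0$. The constant tube
with target $\xis^*(t)$ is then feasible at $x_t$, so $e^*(t)=0$ by
optimality. By~\eqref{eq:growth}, no tube feasible at $x_t$ has a cheaper
target. Assumption~\ref{ass:reach} forces $\xis^*(t)=\xio$, so
$\mathcal L_t=0$. \qed

\medskip
Note that $\mathcal L_t=\ell(\xis^*(t),r)-\Co(r)+\norm{e^*(t)}_H^2$ is a
continuous function of the optimal tube that vanishes only at the
constant tube with target $\xio$. Under Assumption~\ref{ass:reach}, it is
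thus a strictly descending Lyapunov function in the sense
of~\cite{Tracking}.

\begin{remark}\label{rem:sufficient}
The condition of Assumption~\ref{ass:reach} holds at $\bar\xi\ne\xio$ if
$\mathbb T(\bar y,\bar u)$ contains some $y_0>\bar y$. Indeed,
by~\eqref{eq:Mbound}, the iterates $y_{k+1}=\gamma y_k+(1-\gamma)\bar y$
and their minimizers in~\eqref{eq:M} form a tube with target $\bar\xi$.
Moving this tube slightly towards the constant tube with target $\xio$
lowers the cost of the target and preserves $y_0>\bar y$. This is an
analogue of the usual requirement that terminal sets contain a
neighborhood of their steady states~\cite[Assumption~5]{Koehler}.
\end{remark}

\section{Illustrative example}\label{sec:example}
We show that Assumption~\ref{ass:reach} cannot be omitted. Consider the
controllable system
\[
x^+=2x+u+w,\qquad\mathcal X=[-5,5],\quad\mathcal U=[-3,3],\quad
\mathcal W=[-1,1].
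\]
Take $F=(1,-1)$ and $y=(b,-a)$, so that $X(y)=[a,b]$, with configuration
constraint $a\le b$ and vertex inputs $u=(u_a,u_b)$. Let
$\ell(\xi,r)=\norm{y-Fr}_2^2+\norm{u}_2^2$ and $r=0$. The parameters $N$,
$\gamma$, $Q$ and $P$ are arbitrary, subject to $Q+\gamma^2P\preceq P$.

\subsection{Failure of convergence}
Apart from the state and input bounds, an RCI pair is characterized by
\[
2a+u_a\in[a+1,b-1],\qquad 2b+u_b\in[a+1,b-1].
\]
It follows that
\begin{equation}\label{eq:exbounds}
b-a\ge2,\qquad u_a\ge1-a,\qquad u_b\le-1-b,\qquad u_a-u_b\ge4,
\end{equation}
and so $\ell\ge\frac12(b-a)^2+\frac12(u_a-u_b)^2\ge10$. For $|c|\le1$,
the interval $[c-1,c+1]$ with $u=(2-c,-2-c)$ is an RCI pair of cost
$10+4c^2$. Hence Assumption~\ref{ass:cost} holds, and the optimal RCI set
is $[-1,1]$. The constant tube with $c=x_0/2$ shows that~\eqref{eq:MPC}
is feasible for $|x_0|\le2$, with
\begin{equation}\label{eq:exvalue}
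\mathcal C^*(x_0,0)\le10+x_0^2 .
\end{equation}

Now let $x_0=2$ and $w_t=1$ for all $t$. The input bound gives
$x_{t+1}-2\ge2(x_t-2)$. Since $x_t$ stays in $\mathcal X$ by
Corollary~\ref{cor:descent}$(i)$, this forces $x_t=2$ for all $t$. The
optimal tube is therefore the same at all times, and its first section
contains $2\notin[-1,1]$. So $\mathcal L_t$ is a positive constant and
$\xi_0^*(t)$ does not converge to $\xio$, although every hypothesis
of~\cite[Corollary~1]{Tracking} holds. The case $x_0=-2$, $w_t=-1$ is
symmetric. The same growth estimate shows that~\eqref{eq:MPC} is
infeasible for $|x_0|>2$.

\subsection{Convergence from the remaining initial states}
Let $|x_0|<2$, so that $\mathcal C^*(x_0,0)<14$ by~\eqref{eq:exvalue}.
By~\eqref{eq:exbounds}, every RCI pair has $[a,b]\subseteq[-2,2]$. If
$b=2$, then $u_b=-3$ and $u_a\ge1$, so $\ell\ge14$. The case $a=-2$ is
symmetric. The pairs in Assumption~\ref{ass:reach} therefore have
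$-2<a<b<2$. For small $\delta>0$, the vertex inputs
$(1-a+2\delta,\,-1-b-2\delta)$ are admissible and steer
$[a-\delta,b+\delta]$ robustly into $[a,b]$. The parameter of this larger
interval thus lies in the terminal set, and Remark~\ref{rem:sufficient}
applies.

In this example, Assumption~\ref{ass:reach} consequently holds at exactly
those feasible initial states from which the tube converges to the
optimal RCI set for all disturbances.

\section{Conclusions}\label{sec:conclusions}
The descent condition of tracking CCTMPC is the sum of two estimates. One
follows from convexity of the square root of the terminal cost, and the
other from comparing two objectives on the same feasible set. This proves
Theorem~\ref{thm:main} under its original hypotheses, and leads to
recursive feasibility and a vanishing tracking error in
Corollary~\ref{cor:descent}. Convergence to the optimal RCI set can fail
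under the hypotheses of~\cite{Tracking}, and
Corollary~\ref{cor:convergence} establishes it under
Assumption~\ref{ass:reach}.

\end{document}
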